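\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The First Greedy Index in One-Bit Compressed Sensing
by H\"older's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Liu, Gong and Xu that the first
index chosen by sign truncated matching pursuit (STrMP) lies in the support
of the signal with high probability. H\"older's inequality bounds the
largest correlation from below by a sum of independent nonnegative
variables, for which two moments are enough. No joint Gaussian integral,
sub-gaussian norm or quoted concentration theorem is needed. The number of
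measurements is unchanged, and the probability bound becomes explicit.
\end{abstract}

\section{Introduction}

A vector $\hat x\in\R^n$ with few nonzero entries can be computed from
$A\hat x$ even when $A\in\R^{m\times n}$ has far fewer rows than columns.
This is the basic fact of compressed sensing \cite{CRT,Donoho}.

\subsection{One-Bit Compressed Sensing}

In the model of Boufounos and Baraniuk \cite{BB}, the decoder receives only
\[
y=\sign(A\hat x)
\]
and looks for a sparse vector that produces the same signs. Liu, Gong and
Xu \cite{LGX} designed the greedy algorithm STrMP for this task. It starts
from the index
\[
j_0=\argmax_{i\in[n]}|A_i^\top y|.
\]
Their main result \cite[Theorem 2]{LGX} concerns an $s$-sparse $\hat x$ and
a matrix $A$ with independent standard normal entries. It says that if
$\epsilon>0$ and
\begin{equation}\label{eq:m}
m\ge\frac{\pi}{2}\,s\Bigl(\epsilon+\sqrt{\epsilon^2+2\log(n-s)}\Bigr)^2,
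\end{equation}
then, for an absolute constant $c>0$,
\begin{equation}\label{eq:goal}
\PP\{j_0\in\supp(\hat x)\}\ge 1-2e\cdot\exp(-c\epsilon^2).
\end{equation}

\subsection{Previous Work}

The proof in \cite{LGX} handles the columns outside the support by a union
bound. Inside the support it follows one column $A_j$, the one belonging to
the largest entry of $\hat x$. It finds $\E(A_{ij}y_i)$ from a double
Gaussian integral, checks that the variables $A_{ij}y_i$ are sub-gaussian,
and quotes a Hoeffding-type inequality for their centered sum.

Later studies of $A^\top y$ also work coordinate by coordinate. Shen
\cite{Shen} combines the formula for $\E(A^\top y)$ with Hoeffding's
inequality. For binary signals, Mazumdar and Sangwan \cite{MS} obtain the
mean of a coordinate by averaging over the support, and then apply
Bernstein's inequality to differences of coordinates. These results allow
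more general observations, but their unspecified constants do not give
\eqref{eq:m}.

The ingredients of our proof are known. The identity
$y^\top A\hat x=\|A\hat x\|_1$ underlies the linear program of Plan and
Vershynin \cite{PV}, and \cite{LGX} uses it for normalization. Foucart
\cite{Foucart} combines it with an $\ell_1$ restricted isometry property to
analyze hard thresholding of $A^\top y$. Bounding the largest correlation
from below by testing against the signal is standard in greedy
approximation \cite{DT}. Tropp and Gilbert \cite{TG} analyze orthogonal
matching pursuit by comparing a collective lower bound on the support with
the independent columns outside it. The last three works are the closest to
ours in method. Our lower tail estimate is Maurer's argument for sums of
nonnegative variables \cite{Maurer}, which we write out in full.

\subsection{Our Contribution}

We observe that no individual column in the support has to be studied. For
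an $s$-sparse unit vector $\hat x$ and every matrix $A$,
\[
\|A\hat x\|_1=\langle A^\top y,\hat x\rangle
\le\sqrt s\,\|A^\top y\|_\infty .
\]
For Gaussian $A$ the left side is $|g_1|+\dots+|g_m|$ with independent
standard normal $g_i$, whatever $\hat x$ is. This removes both technical
steps of the original proof. The joint law of $A_{ij}$ and $y_i$ never
appears, so there is no double integral. The summands are nonnegative, so
the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ replaces the theory of
sub-gaussian sums. In the setting of \cite{LGX} we obtain \eqref{eq:goal}
under \eqref{eq:m} with $c=1/2$.

\subsection{Terminology and Organization}

Write $[n]=\{1,\dots,n\}$. The columns of $A$ are $A_1,\dots,A_n$, and
$A_J$ and $x_J$ are the restrictions of $A$ and $x$ to $J\subset[n]$. We
put $\sign(0)=0$. Throughout, $\hat x\ne0$ is fixed,
$S=\supp(\hat x)$, $\|\hat x\|_0=|S|$ and $y=\sign(A\hat x)$. A
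\emph{Gaussian matrix} has independent standard normal entries. The
\emph{failure event} is
\[
F=\{\,|A_k^\top y|=\|A^\top y\|_\infty\text{ for some }k\notin S\,\},
\]
so that outside $F$ we have $j_0\in S$ however ties are broken.

The letter $g$ denotes a standard normal variable. Its density satisfies
$\varphi(v+u)\le e^{-u^2/2}\varphi(v)$ for $u,v\ge0$. Integrating over
$v\ge b$, and then taking $b=0$, gives for $u,b\ge0$
\begin{equation}\label{eq:tail}
\PP\{g\ge b+u\}\le e^{-u^2/2}\,\PP\{g\ge b\},\qquad
\PP\{|g|\ge u\}\le e^{-u^2/2}.
\end{equation}

Section 2 states the main theorem, and Appendix A proves it. Section 3 and
Appendix B add a case with $s$ close to $n$, which the proof in \cite{LGX}
does not treat. Section 4 concludes.

\section{The First Index of STrMP}

The first index matters because of the following reduction, which is
\cite[Theorem 1]{LGX}. It is not used in the proof of the main theorem. For
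completeness, Appendix A gives the original argument in condensed form.

\begin{theorem}\label{th:reduction}
Let $c_0>0$, let $j_0\in S$ satisfy $\beta:=y^\top A_{j_0}\ne0$, and put
\[
J=[n]\setminus\{j_0\},\qquad P=(I-\beta^{-1}A_{j_0}y^\top)A_J,\qquad
q=c_0\beta^{-1}A_{j_0}.
\]
Let $z^\sharp$ minimize $\|z\|_0$ subject to $\sign(Pz+q)=y$, and extend it
to $x^\sharp\in\R^n$ by $x^\sharp_J=z^\sharp$ and
$x^\sharp_{j_0}=\beta^{-1}(c_0-y^\top A_Jz^\sharp)$. Then
\[
\sign(Ax^\sharp)=y,\qquad\|Ax^\sharp\|_1=c_0,\qquad
\|x^\sharp\|_0\le\|\hat x\|_0.
\]
\end{theorem}

The main theorem supplies the index $j_0\in S$. We prove it in the following
explicit form.

\begin{theorem}\label{th:main}
Let $1\le\|\hat x\|_0\le s\le n-1$, let $A\in\R^{m\times n}$ be a Gaussian
matrix, and suppose that \eqref{eq:m} holds for some $\epsilon>0$. Then
\begin{equation}\label{eq:main}
\PP(F)\le e^{-s\epsilon^2/2}
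+\frac{n-\|\hat x\|_0}{n-s}\,e^{-\epsilon^2/2}.
\end{equation}
\end{theorem}

The proof in \cite{LGX} takes $\|\hat x\|_0=s$. In that case the right side
of \eqref{eq:main} is at most $2e^{-\epsilon^2/2}$, for every $s$. The
introduction of \cite{LGX} assumes instead that $\|\hat x\|_0\le s$ and
$s\ll n$. In that case it is at most $5e^{-\epsilon^2/2}$ as soon as
$s\le3n/4$. Since $5<2e$, Theorem \ref{th:main} gives \eqref{eq:goal} with
$c=1/2$ under both conventions.

\begin{remark}
Fewer measurements suffice. Let $\|\hat x\|_0=s$ and
$\rho=\|\hat x\|_1/\|\hat x\|_2\le\sqrt s$. Keeping $\rho$ in place of
$\sqrt s$ in \eqref{eq:holder} and choosing $\lambda=\epsilon$ at the end
of the proof, one gets $\PP(F)\le2e^{-\epsilon^2/2}$ whenever
\[
m\ge\frac\pi2\Bigl(\epsilon+\rho\sqrt{\epsilon^2+2\log(n-s)}\Bigr)^2.
\]
\end{remark}

\begin{remark}
The proof does not say which index of $S$ has a large correlation.
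Coordinatewise estimates such as those in \cite{LGX,MS,Shen} remain the
natural tool for recovering all of $S$ at once.
\end{remark}

\section{Sparsity Bounds Close to $n$}

One may also ask for \eqref{eq:goal} when $\|\hat x\|_0<s$ and $s>3n/4$,
which falls under neither convention. There can then be far more than $n-s$
columns outside the support, and the union bound is too weak, both in
\cite{LGX} and in \eqref{eq:main}. The statement is nevertheless true.

\begin{theorem}\label{th:dense}
For every nonzero $\hat x\in\R^n$ and a Gaussian matrix
$A\in\R^{m\times n}$,
\[
\PP(F)\le3\exp\Bigl(-\frac{m}{8\pi n}\Bigr).
\]
\end{theorem}

If $3n/4<s\le n-1$, then \eqref{eq:m} gives
$m\ge2\pi s\epsilon^2\ge\frac32\pi n\epsilon^2$, and so
$\PP(F)\le3e^{-3\epsilon^2/16}$. Hence \eqref{eq:goal} holds with $c=3/16$
in the whole range $1\le\|\hat x\|_0\le s\le n-1$.

\section{Conclusion}

The success of the first step of STrMP follows from H\"older's inequality,
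a union bound and the first two moments of $|g|$. The identity
$y^\top A\hat x=\|A\hat x\|_1$, which makes the normalization in the
algorithm linear, thus also explains why its first index is correct.

\section*{Appendix A\quad Proofs of Theorems 1 and 2}

\begin{proof}[Proof of Theorem \ref{th:reduction}]
The extension $z\mapsto x$ in the statement parametrizes the hyperplane
$y^\top Ax=c_0$ and satisfies $Ax=Pz+q$. So the feasible $z$ correspond to
the points of this hyperplane with $\sign(Ax)=y$, and all these points have
$\|Ax\|_1=y^\top Ax=c_0$. One of them is a positive multiple of $\hat x$,
because $\beta\ne0$ forces $y\ne0$ and hence $y^\top A\hat x>0$. Therefore
$\|x^\sharp\|_0\le\|z^\sharp\|_0+1\le\|\hat x_J\|_0+1=\|\hat x\|_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Scale $\hat x$ so that $\|\hat x\|_2=1$, and put
\[
Z=\frac{A^\top y}{\sqrt m},\qquad T=\frac{\|A\hat x\|_1}{\sqrt m},\qquad
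a=\sqrt{\frac{2m}{\pi}},\qquad t=\sqrt{\epsilon^2+2\log(n-s)}.
\]
Since $y=\sign(A\hat x)$,
\begin{equation}\label{eq:holder}
T=\langle Z,\hat x\rangle\le\|\hat x\|_1\|Z\|_\infty
\le\sqrt s\,\|Z\|_\infty .
\end{equation}
Thus on $F$ either $T\le t\sqrt s$, or $|Z_k|>t$ for some $k\notin S$.

For $k\notin S$ the column $A_k$ is independent of $y/\sqrt m$, which is
almost surely a unit vector, so $Z_k$ is standard normal. By
\eqref{eq:tail}, the second alternative has probability at most
\[
(n-|S|)\,e^{-t^2/2}=\frac{n-|S|}{n-s}\,e^{-\epsilon^2/2}.
\]

The entries of $A\hat x$ are independent copies of $g$. From
$e^{-u}\le1-u+u^2/2$ for $u\ge0$, together with $\E|g|=\sqrt{2/\pi}$ and
$\E g^2=1$, we get for $\lambda\ge0$
\begin{equation}\label{eq:laplace}
\E e^{-\lambda T}=\bigl(\E e^{-\lambda|g|/\sqrt m}\bigr)^m
\le\Bigl(1-\frac{\lambda a}{m}+\frac{\lambda^2}{2m}\Bigr)^m
\le e^{-\lambda a+\lambda^2/2}.
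\end{equation}
Take $\lambda=\epsilon\sqrt s$. Then \eqref{eq:m} says exactly that
$t\sqrt s\le a-\lambda$. By Markov's inequality, the first alternative has
probability at most
\[
e^{\lambda(a-\lambda)}\,\E e^{-\lambda T}\le e^{-\lambda^2/2}
=e^{-s\epsilon^2/2}.\qedhere
\]
\end{proof}

\section*{Appendix B\quad Proof of Theorem 3}

This appendix serves only the extension in Section 3. It starts from the
usual splitting of Gaussian rows into components parallel and orthogonal to
the signal, as in \cite{PVY}.

\begin{proof}
Rescaling $\hat x$ and changing signs of columns, we may assume that
$\|\hat x\|_2=1$ and that all $\hat x_j\ge0$. We may also assume
$S\ne[n]$, since otherwise $F$ is empty. Let $Z,T,a$ be as above, and note
that \eqref{eq:laplace} holds for every $m$.

Put $\Pi=I-\hat x\hat x^\top$. The matrix $A\Pi$ has independent
$\mathcal N(0,\Pi)$ rows and is independent of $A\hat x$, so
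$\Pi Z=(A\Pi)^\top y/\sqrt m\sim\mathcal N(0,\Pi)$. Take $g$ independent of
$A$. Then
\[
G:=\Pi Z+g\hat x\sim\mathcal N(0,I_n),\qquad Z=G+(T-g)\hat x.
\]
By \eqref{eq:laplace},
$\E e^{-\lambda(T-g)}\le e^{-\lambda a+\lambda^2}$. Markov's inequality
with $\lambda=a/4$ gives $\PP\{T-g<a/2\}\le e^{-a^2/16}$.

Let $\mu=a\hat x/2$, $W=G+\mu$ and $p_j=\PP\{W_j=\max_iW_i\}$. Ties have
probability zero, so $\sum_jp_j=1$. If $F$ occurs and $T-g\ge a/2$, then
$\max_{k\notin S}|W_k|\ge\max_{j\in S}W_j$. The law of $W$ is unchanged
when all coordinates outside $S$ are negated, and therefore
\begin{equation}\label{eq:winner}
\PP(F)\le e^{-a^2/16}+2\sum_{k\notin S}p_k.
\end{equation}

Fix $k\notin S$ and $j\ne k$, and put $u=\mu_j/\sqrt2$. The variable
$D=(W_j-W_k)/\sqrt2\sim\mathcal N(u,1)$ is independent of the collection
formed by $U=(W_j+W_k)/\sqrt2$ and the $W_i$ with $i\ne j,k$. Condition on
this collection, and let $b$ be the largest of $0$ and the numbers
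$\sqrt2\,W_i-U$ with $i\ne j,k$. Then $W_j$ is maximal exactly when
$D\ge b$, and $W_k$ is maximal exactly when $D\le-b$. By \eqref{eq:tail},
the conditional probabilities satisfy
\[
\PP\{D\le-b\}=\PP\{g\ge b+u\}\le e^{-u^2/2}\,\PP\{g\ge b\}
\le e^{-u^2/2}\,\PP\{D\ge b\}.
\]
Averaging gives $p_j\ge e^{\mu_j^2/4}p_k$, which also holds for $j=k$.
Summing over $j$ and using the convexity of the exponential, we find
\[
1\ge p_k\sum_{j=1}^ne^{\mu_j^2/4}\ge p_k\,n\,e^{a^2/(16n)}.
\]
Now \eqref{eq:winner} yields
$\PP(F)\le3e^{-a^2/(16n)}=3e^{-m/(8\pi n)}$.
\end{proof}

\end{document}
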